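# A Fourth-Root Law for Hybrid Voltage Control in Linearized Meshed Networks at Every Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters learn about a distribution network by measuring their own voltages and by exchanging messages with their neighbors. This paper asks how quickly the two channels together can deliver an optimal reactive power (VAR) setting. We use the static linearized model on any radial or meshed network, with a nonzero VAR range at every bus and inverse-polynomially small sensor errors. Let $\kappa$ bound the condition number of the Bbus matrix, and let each link work at least once every $\tau$ control periods. We construct a controller that finishes in $\min\{\sqrt\kappa,\ \kappa^{1/4}\sqrt\tau\}$ periods, up to logarithmic factors. To any fixed accuracy, it matches the best mean-square or worst-bus mismatch among feasible profiles in a prescribed voltage band. On line feeders, no controller improves on this worst-case time by more than logarithmic factors. The dependence on accuracy is polynomial for these two objectives, which we prove unavoidable on meshed networks. For the weighted objective of local control it is polylogarithmic.

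## I. Introduction

Inverter-interfaced energy resources can change their VAR outputs much faster than typical distribution communication systems can coordinate them. Local voltage feedback needs no messages, but under VAR limits it minimizes only a weighted surrogate of the voltage mismatch [2]. A large class of local controllers can even settle at infeasible voltages [3]. Distributed designs recover optimality through exchanges between neighbors [4].

Liu, Shi and Zhu [1] proposed hybrid voltage control, which keeps responding to local voltages while links are down. They proved convergence under perfect communication and left the analysis of limited rates open. Later work gives an $O(\varepsilon^{-2})$ iteration bound for two-bit messages, with a constant containing the cube of the number of buses [5]. Convergence under bounded delays is proved in [6], with step-sizes that shrink as the delay grows. The steady-state value of the communication radius is studied in [7]. These results leave open the question behind the hybrid architecture: at a given communication rate, how fast can any controller reach the optimum?

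The present paper answers this question for the linearized model, in the worst case, at fixed accuracy and up to logarithmic factors. With an inverter and an accurate sensor at every bus, the number of periods is

$$\Gamma:=\min\{\sqrt\kappa,\ \kappa^{1/4}\sqrt\tau\}.$$

A uniform line of $N$ buses has $\kappa=\Theta(N^2)$. Perfect links then give order $\sqrt N$, which is less than the time a message needs to cross the feeder. A total outage gives order $N$. The latter does not contradict [3], because our controller probes the grid and lies outside the class considered there.

There are three contributions.

1. Theorem 1 attains $\Gamma$ on every radial or meshed network, using short messages and only the reactances of incident lines. It covers the unweighted objective regarded as globally optimal in [1], as well as the worst-bus deviation.
2. Theorem 2 gives the matching lower bound at every rate. It covers nonlinear and randomized controllers, including those that encode data in their VAR outputs.
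3. Theorem 3 shows that a polynomial dependence on accuracy is necessary for those two objectives on meshed networks.

Several ideas come from other fields. A fourth root of the condition number appears in extended Krylov methods, which evaluate a function of one matrix using that matrix and its inverse [8]. Square-root gains from combining links with a shared channel appear in [9], and signaling through converters appears in [10]. The difficulty here is that VAR limits add a diagonal matrix that does not commute with the Bbus matrix. Proposition 1 removes this difficulty. It uses landscape functions [11], a Hardy inequality obtained from supersolutions [12], and the stable-decomposition argument of [13]. The outer iterations adapt Newton's method for Hessians that are stable in the maximum norm [14] and the Frank–Wolfe method [15].

Section II states the problem. Section III develops the controller, Section IV proves the lower bounds, and Section V concludes.

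## II. System Modeling and Problem Statement

Consider a connected network with buses $0,\dots,N$. Bus 0 represents the point or points held at the reference voltage. It has no controller and relays no messages. Let $b_{ij}$ be the inverse reactance of line $(i,j)$, and zero if there is no such line. The Bbus matrix is the symmetric matrix with

$$x^\top Bx=\sum_{1\le i<j\le N}b_{ij}(x_i-x_j)^2+\sum_{j}b_{j0}x_j^2 .$$

We adopt the linearized model $Bv=q+w$ of [1], which extends to meshed networks [2, Remark 3]. The operating condition $w$ is constant and unknown.

Fix a desired profile $\mu$ and a band half-width $\Delta$, such as $0.05$ p.u., and put $y=(v-\mu)/\Delta$. After centering the VAR ranges and rescaling, the model becomes

$$By=q+w,\qquad |q_j|\le c_j,\qquad \kappa^{-1}I\preceq B\preceq I, \tag{1}$$

with $\kappa\ge2$. We assume that, for some $R\ge1$ and all $j$,

$$R^{-1}\le c_j\le R,\qquad |w_j|\le R. \tag{2}$$

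Write $X=B^{-1}$, and let $\mathcal Y$ be the set of profiles $y$ attainable in (1).

Time is divided into synchronized periods. In each period, bus $j$ does the following in order.

1. It applies some $q_j\in[-c_j,c_j]$.
2. It reads $y_j$, with an adversarial error of size at most $\nu$.
3. It sends one message to each electrical neighbor whose link is available.

Each link is available at least once in any $\tau$ consecutive periods. The value $\tau=\infty$ allows a total outage. Bus $j$ knows row $j$ of $B$, its limit $c_j$, and the constants $N,\kappa,R,\tau,\varepsilon$. Local arithmetic is exact and free. After the last period, each bus applies its final output.

Let $F_2(y)=\|y\|_2^2/N$ and $F_\infty(y)=\|y\|_\infty$. Let $y^{\rm loc}$ minimize $y^\top By$ over $\mathcal Y$. This is the equilibrium of the local design in [1], [2]. For $0<\varepsilon\le1/2$, we consider three requirements on the final profile $y$.

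- **(P$_2$)** $F_2(y)\le F_2(y^\circ)+\varepsilon$ for every $y^\circ\in\mathcal Y$ with $\|y^\circ\|_\infty\le1$.
- **(P$_\infty$)** The same with $F_\infty$ in place of $F_2$.
- **(P$_B$)** $\|y-y^{\rm loc}\|_\infty\le\varepsilon$.

The first two ask for $\varepsilon$-global optimality whenever the optimum lies in the band.

Products, quotients and inequalities of vectors are entrywise. For diagonal $D\ge0$, the matrix $B+D$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Put $\chi=\kappa\sqrt N$. Since $B\mathbf 1\ge0$,

$$J:=(B+D)^{-1}D\ge0,\qquad J\mathbf 1\le\mathbf 1,\qquad \|(B+D)^{-1}r\|_\infty\le\chi\|r\|_\infty . \tag{3}$$

## III. Multiscale Hybrid Voltage Control

Let $\Lambda=N\kappa R/\varepsilon$. Choose $L=\Theta(\log\Lambda)$ so large that

$$\eta:=\frac{\varepsilon}{12L}\ \ge\ 2\chi Re^{-L/2}. \tag{4}$$

In particular, $e^L\ge4NR^2$. Give each bus three virtual droop curves,

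$$\varphi_j^-(t)=c_j(1-2e^{-t}),\qquad \varphi_j^0(t)=c_j\tanh(t/2),\qquad \varphi_j^+(t)=c_j(2e^t-1).$$

They are increasing, they satisfy $\varphi^-\le\varphi^0\le\varphi^+$, and each has $|\varphi''|\le\varphi'$. For set-points $s\in\mathbb R^N$, let $u^-(s),u^0(s),u^+(s)$ solve

$$Bu=w+\varphi(t),\qquad t=(s-u)/\eta, \tag{5}$$

with the respective curve. Equation (5) is the stationarity condition of a strongly convex function, so its solution is unique and smooth in $(s,\eta)$. Write $D=\operatorname{diag}(\varphi'(t))/\eta$, with the matching superscript when needed.

Define $U(s)=(u^+(s),-u^-(s))\in\mathbb R^{2N}$ and $G=\Psi\circ U$, where

$$\Psi(U)=\frac1N\sum_i\max(U_i,0)^2\ \text{ for (P}_2),\qquad \Psi(U)=\eta\ln\sum_ie^{U_i/\eta}\ \text{ for (P}_\infty).$$

Starting from $s^0=0$, iteration $k$ has three steps.

**(S1) Update the envelopes.** Compute $u^\pm(s^k)$.

**(S2) Update the gradient.** With $(\pi^+,\pi^-)=\nabla\Psi(U(s^k))$, compute a positive multiple of an approximation $g^k$ to

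$$\nabla G(s^k)=D^+(B+D^+)^{-1}\pi^+-D^-(B+D^-)^{-1}\pi^- . \tag{6}$$

**(S3) Update the set-points.** With $\alpha_k=2/(k+2)$, set $s^{k+1}=(1-\alpha_k)s^k-\alpha_k\operatorname{sign}(g^k)$.

At the final set-point $s$, the buses apply $q=\varphi^0((s-u^0(s))/\eta)$. For (P$_B$), they skip the loop and use $s=0$. The subsections below implement these computations with measurements and messages.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (1) and (2), let $\nu\le\Lambda^{-C}$, and allow messages of $C\log\Lambda$ bits. For every $\tau\in\{1,2,\dots,\infty\}$, a deterministic controller that always respects the VAR limits solves*

- *(P$_B$) in $O(\Gamma\log^8\Lambda)$ periods;*
- *(P$_2$) in $O(\Gamma\varepsilon^{-2}\log^9\Lambda)$ periods;*
- *(P$_\infty$) in $O(\Gamma\varepsilon^{-3}\log^9\Lambda)$ periods.*

### A. Convergence Analysis

The feasible profile $u^0(s)$ need not be convex in $s$. The next lemma traps it between a convex and a concave envelope. Put $\zeta=2\eta L=\varepsilon/6$.

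**Lemma 1.**

*(a) $u^0(s)\in\mathcal Y$ and $u^-(s)\le u^0(s)\le u^+(s)$.*

*(b) If $y^\circ\in\mathcal Y$, then $U(y^\circ)\le(y^\circ,-y^\circ)+\zeta\mathbf 1$. Also $\|u^0(0)-y^{\rm loc}\|_\infty\le\zeta$.*

*(c) The Jacobian of $u^\pm$ is $J^\pm=(B+D^\pm)^{-1}D^\pm$. Along any direction $z$ with $\|z\|_\infty\le1$, every entry of $U$ has first derivative in $[-1,1]$ and second derivative in $[0,4/\eta]$.*

*Proof.* Call $\bar u$ a supersolution if $B\bar u\ge w+\varphi((s-\bar u)/\eta)$. The mean value theorem then gives $(B+\bar D)(\bar u-u)\ge0$ for some diagonal $\bar D\ge0$, so $u\le\bar u$. The ordering of the curves and the bound $|\varphi_j^0|\le c_j$ now give (a).

For (b), put $a=\eta L\mathbf 1+2e^{-L}Xc$. By (3) and (4),

$$\eta L\mathbf 1\le a\le\zeta\mathbf 1,\qquad Ba\ge2e^{-L}c .$$

Hence $B(y^\circ+a)-w\ge-c+2e^{-L}c\ge\varphi^+(-a/\eta)$, so $u^+(y^\circ)\le y^\circ+a$.

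Similarly, $y^{\rm loc}+a$ is a supersolution for $\varphi^0$ at $s=0$. At buses with $y_j^{\rm loc}\ge0$, the same calculation applies. At the other buses, optimality forces $q_j^{\rm loc}=c_j\ge\varphi_j^0$. The lower bounds follow by reversing signs.

For (c), differentiating (5) gives $\dot u^\pm=J^\pm z$ and $\ddot u^\pm=\pm J^\pm(z-\dot u^\pm)^2/\eta$. Apply (3). ∎

**Lemma 2.** *Let $y^\circ\in\mathcal Y$ with $\|y^\circ\|_\infty\le1$, and let $F$ be the chosen objective. Suppose $\|g^k-\nabla G(s^k)\|_1\le\varepsilon/16$ at every iteration. After $k=O(L/\varepsilon^2)$ iterations,*

$$F(u^0(s^k))\le F(y^\circ)+3\varepsilon/4 .$$

*Proof.* The function $\Psi$ is convex and nondecreasing. By Lemma 1, $G$ is convex, (6) holds, and

$$F(u^0(s))\le G(s),\qquad G(y^\circ)\le F(y^\circ)+3\zeta . \tag{7}$$

The second inequality uses $(|y_j^\circ|+\zeta)^2+\zeta^2\le(y_j^\circ)^2+3\zeta$ for $F_2$, and $\ln(2N)\le L$ for $F_\infty$.

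The iterates stay in the cube $[-1,1]^N$, where $U\le U(y^\circ)+2\le4$. Along directions of maximum norm at most one, the second derivative of $G$ is therefore at most $4+64/\eta$ for $F_2$, and at most $5/\eta$ for $F_\infty$. Both bounds are at most $68/\eta$. For $F_2$ the bound holds almost everywhere on each segment, which suffices because $\nabla G$ is Lipschitz.

The point $z=-\operatorname{sign}(g^k)$ satisfies

$$\nabla G(s^k)^\top z\le-\|\nabla G(s^k)\|_1+\varepsilon/8\le\nabla G(s^k)^\top y^\circ+\varepsilon/8 .$$

By convexity, $\delta_k:=G(s^k)-G(y^\circ)-\varepsilon/8$ obeys

$$\delta_{k+1}\le(1-\alpha_k)\delta_k+136\alpha_k^2/\eta .$$

Induction gives $\delta_k\le544/(\eta(k+2))$ for $k\ge1$. Take $k=\lceil4352/(\eta\varepsilon)\rceil$ and use (7). ∎

We use the following convention for finite precision. A quantity is *moderate* if it has a known bound $\Lambda^{O(1)}$. A vector is *computed* if, for any prescribed constant $a$, each bus obtains its own entry with error at most $\Lambda^{-a}$. The constant $C$ and the constants in running times may depend on $a$. Our routines are nested to a fixed depth, so their accuracies can be chosen from the outside inward.

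**Lemma 3.** *Suppose $w$ has been computed and $\|s\|_\infty\le1$. Each solution of (5) can be computed with $O(L^2)$ products with $B$ and $O(L^2)$ solves with matrices $B+D$, where $D\ge0$ is diagonal and moderate.*

*Proof.* We follow the solution $u_\omega$ of (5), with $\eta$ replaced by $\omega$, as $\omega$ decreases to $\eta$.

*Speed of the path.* For $\varphi^+$, suppose the largest entry $t_j$ is positive. Then $(B(s-u_\omega))_j\ge0$, so $\varphi_j^+(t_j)\le(Bs-w)_j\le2+R$. This gives $e^{t_j}\le2R^2\le e^L$. Symmetrically, $t\ge-L$ for $\varphi^-$.

For all three curves, $|t_j|>L$ therefore implies

$$\varphi_j'(t_j)|t_j|\le2R|t_j|e^{-|t_j|}\le2Re^{-L/2}.$$

Differentiation gives $du_\omega/d\omega=-(B+D)^{-1}Dt$. By (3), the entries with $|t_j|\le L$ contribute at most $L$. By (3) and (4), the others contribute at most $1$. Thus $\|du_\omega/d\omega\|_\infty\le2L$.

*Newton step.* Evaluate $t$ and $D$ at a trial point $u$, and let

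$$u^{\rm new}=u+(B+D)^{-1}(w+\varphi(t)-Bu).$$

With $e=u-u_\omega$,

$$u^{\rm new}-u_\omega=-(B+D)^{-1}\big[\varphi(t+e/\omega)-\varphi(t)-\varphi'(t)e/\omega\big].$$

If $\|e\|_\infty\le\omega$, then $|\varphi''|\le\varphi'$ bounds the bracket in absolute value by $De^2/\omega$. By (3), the new error is at most $\|e\|_\infty^2/\omega$.

*Continuation.* The mean value theorem gives $u_\omega-s=(B+\bar D)^{-1}(w-Bs+\varphi(0))$, whose maximum norm is at most $4\chi R$. Start with $\omega=8\chi R$ and $u=s$, so the error is at most $\omega/2$.

A Newton step with numerical error at most $\omega/16$ reduces the error to $5\omega/16$. Decreasing $\omega$ by at most $\omega/(16L)$ moves the solution by at most $\omega/8$. The total, $7\omega/16$, is at most half the new width.

After $O(L^2)$ stages, $\omega=\eta$. Each further step halves the error, apart from its numerical error, so $O(L)$ more steps suffice. All iterates and all matrices $D$ are moderate. ∎

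### B. Multiscale Feedback Design

It remains to solve systems with $A=B+D$. The entries of $D$ are large at regulating buses and tiny at saturated ones, in an arbitrary spatial pattern. We reduce $A$ to uniform shifts of $B$.

Let $m=\lceil\log_2\kappa\rceil$. For $0\le k\le m$, define

$$\sigma_k=2^{-k},\qquad A_k=A+\sigma_kI,\qquad h_k=\sigma_kA_k^{-1}\mathbf 1,\qquad H_k=\operatorname{diag}(h_k),$$

$$P_k=(2I+D)^{-1}+\sum_{l=0}^kH_l(B+\sigma_lI)^{-1}H_l .$$

**Proposition 1.** *For every network in (1), every diagonal $D\ge0$ and $0\le k\le m$,*

$$\frac1{38(k+1)}A_k^{-1}\preceq P_k\preceq(k+2)A_k^{-1}.$$

*Proof.* Since $A_l^{-1}\ge0$ and $A_l\mathbf 1\ge\sigma_l\mathbf 1$, we have $0<h_l\le\mathbf 1$. Next, $A_lh_{l+1}=\sigma_{l+1}(\mathbf 1+h_{l+1})\le\sigma_l\mathbf 1$, so $h_{l+1}\le h_l$. Also $Ah_l=\sigma_l(\mathbf 1-h_l)$.

For any symmetric $M$ with off-diagonal entries $-b_{ij}$, direct expansion gives the ground-state identity

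$$(hf)^\top M(hf)=\sum_{i<j}b_{ij}h_ih_j(f_i-f_j)^2+\sum_ih_i(Mh)_if_i^2 . \tag{8}$$

Here and below, bus indices run over $1,\dots,N$.

*Upper bound.* Taking $M=A_l$ and $h=h_l$ in (8) gives $H_lA_lH_l\preceq B+\sigma_lI$. Hence, for $l\le k$,

$$H_l(B+\sigma_lI)^{-1}H_l\preceq A_l^{-1}\preceq A_k^{-1}.$$

Moreover $A_k\preceq2I+D$. Summing the $k+2$ terms proves the upper bound.

*A Hardy inequality.* Let $h=h_l$ and $a^l_{ij}=\sqrt{h_j/h_i}$. The identity $2(1-a)=(1-a^2)+(1-a)^2$ gives

$$\frac{2(A\sqrt h)_i}{\sqrt{h_i}}=b_{i0}+D_{ii}+\frac{(Ah)_i}{h_i}+\sum_jb_{ij}(1-a_{ij}^l)^2 .$$

Apply (8) with $M=A$, weight $\sqrt h$ and $f=x/\sqrt h$, and drop the first sum. Since $h\le\mathbf 1$, every $x$ satisfies

$$\sum_ix_i^2\Big[\sigma_l(1-h_{l,i})+\sum_jb_{ij}(1-a^l_{ij})^2\Big]\le2x^\top Ax . \tag{9}$$

*Lower bound.* Fix $x$ and put $E=x^\top A_kx$. Decompose

$$x=e+\sum_{l=0}^kH_lf_l,$$

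where $e=(\mathbf 1-h_0)x$, $f_k=x$, and $f_l=(\mathbf 1-h_{l+1}/h_l)x$ for $l<k$. By (9), $e^\top(2I+D)e\le5E$. Also $f_k^\top(B+\sigma_kI)f_k\le E$.

For $l<k$, put $r=h_{l+1}/h_l$, so that $h_{l+1}\le r\le\mathbf 1$. By (9),

$$\sigma_l\|f_l\|_2^2\le2\sigma_{l+1}\sum_i(1-h_{l+1,i})x_i^2\le4E .$$

Because $\sqrt{r_j}\,a_{ij}^l=\sqrt{r_i}\,a_{ij}^{l+1}$, we have

$$\sqrt{r_j}-\sqrt{r_i}=\sqrt{r_j}\,(1-a^l_{ij})-\sqrt{r_i}\,(1-a_{ij}^{l+1}).$$

It follows that $(r_i-r_j)^2\le8(1-a_{ij}^l)^2+8(1-a_{ij}^{l+1})^2$. The discrete product rule gives

$$(f_{l,i}-f_{l,j})^2\le2(x_i-x_j)^2+(r_i-r_j)^2(x_i^2+x_j^2).$$

Sum over the lines, use $|f_l|\le|x|$ for the lines to bus 0, and apply (9) at levels $l$ and $l+1$. This yields $f_l^\top Bf_l\le2E+32E$. Altogether,

$$e^\top(2I+D)e+\sum_{l=0}^kf_l^\top(B+\sigma_lI)f_l\le38(k+1)E .$$

By Cauchy–Schwarz, $(z^\top x)^2\le38(k+1)E\,z^\top P_kz$ for all $z$. Taking $x=A_k^{-1}z$ completes the proof. ∎

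### C. Limited Communication Rates

Messages handle the large shifts in $P_k$ quickly, and voltage feedback handles the small ones.

**Lemma 4.** *For moderate $r$ and $1/(2\kappa)\le\sigma\le1$, the vectors $Br$ and $(B+\sigma I)^{-1}r$ can be computed in $O(\Gamma L)$ periods.*

*Proof.* A product with $X$ takes two periods. Choose a common moderate number $\rho\ge R\|r\|_\infty$, apply $q=r/\rho$ and then $q=0$, and multiply the difference of the readings by $\rho$. Both injections are admissible, and the error is at most $2\rho\nu$. A product with $B$ takes $\tau$ periods, during which each bus repeatedly sends its rounded entry.

Suppose $M$ is symmetric with spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$. Put

$$Z=\frac{(\beta+\alpha)I-2M}{\beta-\alpha},\qquad \vartheta=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\le1-\sqrt{\alpha/\beta}.$$

The generating function of the Chebyshev polynomials $T_k$ gives

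$$M^{-1}=(\alpha\beta)^{-1/2}\Big(I+2\sum_{k\ge1}\vartheta^kT_k(Z)\Big).$$

Thus $O(L\sqrt{\beta/\alpha})$ terms suffice when $\beta$ and $1/\alpha$ are moderate. The three-term recurrence is stable: errors of Euclidean norm $\delta$ per step change $T_k(Z)r$ by at most $k^2\delta$. Indeed, they propagate through Chebyshev polynomials of the second kind, and the one of degree $i$ is bounded by $i+1$ on $[-1,1]$.

With $M=B+\sigma I$, messages give a cost of $O(L\tau/\sqrt\sigma)$. Since $(B+\sigma I)^{-1}=X(I+\sigma X)^{-1}$, feedback alone gives a cost of $O(L\sqrt{\sigma\kappa})$. Choose the cheaper method, and note that

$$\min\{\tau/\sqrt\sigma,\ \sqrt{\sigma\kappa}\}\le\Gamma .$$

Finally, $Br$ costs $\tau$ periods by messages, or $O(L\sqrt\kappa)$ periods by taking $M=X$. Also $\min\{\tau,\sqrt\kappa\}\le\Gamma$. ∎

**Lemma 5.** *For moderate $r$ and moderate diagonal $D\ge0$, the vector $(B+D)^{-1}r$ can be computed in $O(\Gamma L^6)$ periods.*

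*Proof.* Compute $h_0,\dots,h_m$ in order, and then $A^{-1}r$. For each system $Mx=z$, use the iteration

$$x\leftarrow x+\frac{P(z-Mx)}{2(m+2)} .$$

The pair $(M,P)$ is first $(A_0,(2I+D)^{-1})$, then $(A_{k+1},P_k)$ for $k<m$, and finally $(A,P_m)$. We have

$$A_0\preceq2I+D\preceq2A_0,\qquad A_{k+1}\preceq A_k\preceq2A_{k+1},\qquad A\preceq A_m\preceq2A .$$

Errors of size $\delta\le1$ in the stored vectors $h_l$ change $P$ by at most $3\delta\kappa(m+1)$ in norm, while $P\succeq(2+\|D\|)^{-1}I$. One inverse-moderate value of $\delta$ therefore keeps the perturbed symmetric matrix between $P/2$ and $3P/2$ at every level.

By Proposition 1, each iteration contracts the $M$-norm of the error by a factor $1-\Omega(L^{-2})$. The fixed point does not depend on $P$, so errors do not accumulate across levels. Errors within iterations are amplified by only a moderate factor.

Each of the $O(L)$ systems needs $O(L^3)$ iterations, and each iteration makes $O(L)$ calls to Lemma 4. ∎

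*Proof of Theorem 1.* The buses read $Xw$ at $q=0$ and compute $w$ by Lemma 4. By Lemmas 3 and 5, each solution of (5) costs $O(\Gamma L^8)$ periods. The final injection is admissible, and the resulting profile depends on the computed $u^0$ with a moderate Lipschitz constant. Lemma 1(b) now proves the claim for (P$_B$).

For the other tasks, assume that a comparison profile $y^\circ$ exists. Otherwise there is nothing to prove beyond admissibility, which clipping all injections ensures. For (P$_2$), the weights $\pi^\pm$ are local, so (6) takes two further solves.

For (P$_\infty$), we must avoid the global normalization of the weights. Let $\tilde U$ be the computed vector and $S=\sum_ie^{\tilde U_i/\eta}$. Since $u^+\ge u^-$ and $U\le4$, we may assume $-\eta\le\max_i\tilde U_i\le5$. Assign entry $i$ to class $l=\max(0,\lceil\tilde U_i/\eta\rceil)$.

For each of the $O(1/\eta)$ possible classes, evaluate (6) to entrywise error $\delta$, using weights $e^{\tilde U_i/\eta-l}\le1$ on the class and zero elsewhere. Each bus replaces a result of magnitude at most $\delta$ by zero. Empty classes then contribute exactly zero, and the others have error at most $2\delta$.

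Each bus adds its results with coefficients $e^l$. If $l^*$ is the highest nonempty class, the error is at most $4\delta e^{l^*}\le4e\delta S$. For small inverse-moderate $\delta$ and sufficiently accurate $u^\pm$, the buses hold $Sg^k$ with $g^k$ as in Lemma 2. Step (S3) needs only its signs.

Lemma 2 leaves a margin of $\varepsilon/4$ for the final numerical error. Multiplying its $O(L/\varepsilon^2)$ iterations by these costs proves the theorem. ∎

**Remark 1 (Unknown rate).** Suppose all links go up and down together, and every bus observes this common state. Then $\tau$ need not be known. The buses run both methods of Lemma 4 concurrently and keep whichever finishes first.

## IV. Performance Limits

The following bounds allow stronger controllers. Messages may have any length, and randomness may be shared. Bus $j$ may know $B$, all VAR limits and its own $w_j$. A controller *succeeds* if it meets its requirement with probability at least $2/3$, for every instance satisfying (2) and every admissible rule for the sensor errors. Assume $0<\nu\le1/4$.

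### A. Dependence on Conditioning and Communication Rate

Consider the line $0,1,\dots,N$ with all line weights $1/4$. Here $X_{ij}=4\min(i,j)$. The condition number is $\Theta(N^2)$, and $\kappa=4N^2\ge\operatorname{tr}X$ is admissible in (1).

**Theorem 2.** *On this line, let $N\ge9$, $R=10^4N^3$, $\varepsilon=1/100$ and $\lambda=\log_2(11N^2/\nu)$. Suppose a controller succeeds at any one of the three tasks in $T$ periods, with links available in only $K$ prescribed periods. Then*

$$(2K+3)(2\lambda T+3)>N. \tag{10}$$

*Consequently, for every $\tau$, the worst-case time is $\Omega(\Gamma/\lambda)$.*

*Proof.* Put $\ell=K+1$ and $n=\lfloor N/(2\ell+1)\rfloor$. Inequality (10) is immediate if $n=0$, so assume $n\ge1$.

*Instances.* Form $n$ disjoint blocks of $2\ell+1$ consecutive buses, and label each block by $p=-\ell,\dots,\ell$. Buses with $|p|<\ell$ are *weak*, with limit $1/R$. All other buses have limit $1$. For $\theta\in\{\pm1\}^n$, put $w=\theta_k/(2\ell)$ at the center of block $k$, and $w=0$ elsewhere.

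Let $\hat q$ be the final injection with its weak entries set to zero, and let $\hat y=X(\hat q+w)$. Then $\|y-\hat y\|_\infty\le4N^2/R<0.001$. On block $k$,

$$\hat y(p)=\alpha_k+\beta_kp+\theta_k\psi(p),\qquad \psi(p)=1-|p|/\ell ,$$

for some $\alpha_k,\beta_k$. Conversely, every profile of this form with maximum norm at most $1$ lies in $\mathcal Y$, since the absolute row sums of $B$ are at most $1$.

Let $e_k$ be the last bus of block $k$. The slope on the line entering it is

$$\beta_k-\theta_k/\ell=4\sum_{i\ge e_k}(\hat q_i+w_i). \tag{11}$$

Guess $\theta_k=1$ if (11) is negative, and $\theta_k=-1$ otherwise. Call the block *bad* if the guess is wrong. A bad block has $\theta_k\beta_k\ge1/\ell$, and hence

$$\theta_k(\hat y(0)-\hat y(-\ell))\ge2 . \tag{12}$$

*A correct output has at most $n/10$ bad blocks.* All comparison profiles below vanish outside the blocks.

For (P$_\infty$), comparison with $\theta_k(\psi-1/2)$ gives $\|\hat y\|_\infty<1$, which excludes (12).

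For (P$_B$), let $z$ equal $\theta_k\psi$ on each block. It is supported on weak buses, where its own injections vanish. Optimality of $y^{\rm loc}$ gives

$$(y^{\rm loc}-z)^\top B(y^{\rm loc}-z)\le2|z^\top B(y^{\rm loc}-z)|\le2N/R .$$

Thus $\|y^{\rm loc}-z\|_\infty\le\sqrt{2N\kappa/R}<0.03$. So $\|\hat y-z\|_\infty<1/2$, which again excludes (12).

For (P$_2$), let $y^\circ$ equal $\theta_k(\psi-\bar\psi)$ on each block, where $\bar\psi$ is the mean of $\psi$. The function $p$ is orthogonal to constants and to $\psi$, and its mean square is at least $\ell^2/3$. On every block, the mean square of $\hat y$ is therefore at least that of $y^\circ$. On a bad block it is larger by at least $1/3$. If $n'$ blocks are bad, then $N\le2n(2\ell+1)$ gives

$$\frac{n'}{6n}\le F_2(\hat y)-F_2(y^\circ)\le0.013 .$$

Hence $n'\le n/10$.

*Decoding from the far end.* In each period, let the sensor error be the same at all buses, chosen to round the reading at bus $N$ to a nearest multiple of $\nu$. Since $|y_N|\le4N^2$, that reading has at most $2^\lambda$ possible values. By averaging, fix the randomness so that the output is correct for at least $2^{n-1}$ vectors $\theta$.

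We claim that the $T$ readings at bus $N$ and the set of bad blocks determine $\theta$. Suppose $\theta_{k+1},\dots,\theta_n$ have been recovered, and let $j_0$ be the center of block $k$. Then $w_j$ is known for all $j>j_0$. The readings $\tilde y$ satisfy

$$\tilde y_j=\tilde y_N-4\sum_{i>j}(i-j)(q_i+w_i). \tag{13}$$

We show by induction on time that, once $r$ message exchanges have occurred, we can reproduce the histories of all buses $j>j_0+r$. These histories determine the next injections of those buses, and (13) then determines their readings. A message exchange loses only the leftmost bus of the set.

Since $e_k=j_0+K+1$, we recover all final injections in (11). This gives the guess for block $k$, and the set of bad blocks tells us whether to reverse it. Descending from $k=n$ to $k=1$ proves the claim.

*Counting.* The binary entropy of $1/10$ is below $1/2$, so there are at most $2^{n/2}$ possible sets of bad blocks. Hence $2^{n-1}\le2^{\lambda T}2^{n/2}$, or $n\le2\lambda T+2$. Together with $N<(2K+3)(n+1)$, this proves (10).

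Finally, make the links available exactly at the multiples of $\tau$, so $K\le T/\tau$. Since $N\ge9$, (10) forces $T\ge1$ and $5\lambda T(2T/\tau+3)>N$. Therefore

$$T>\min\Big\{\frac N{30\lambda},\ \sqrt{\frac{N\tau}{20\lambda}}\Big\}=\Omega(\Gamma/\lambda). \qquad ∎$$

At the sensor accuracy $\nu=\Lambda^{-C}$ of Theorem 1, these instances have $\lambda=O(\log N)$. The two theorems thus agree up to a power of $\log N$, for every $\tau$.

### B. Dependence on Accuracy

**Theorem 3.** *For every integer $n\ge1$, there are meshed networks with $N$ and $R$ polynomial in $n$ on which success in $T$ periods requires $T+1=\Omega(n/\log(N/\nu))$, even for $\tau=1$. This holds for*

*(a) task (P$_\infty$), with $\kappa=48$ and $\varepsilon=1/(16n)$;*

*(b) task (P$_2$), with $\kappa=\Theta(n^2)$ and $\varepsilon=\Theta(n^{-2})$.*

Up to logarithms, the required times are $\Gamma\varepsilon^{-1}$ and $\Gamma\varepsilon^{-1/4}$. So the powers of $1/\varepsilon$ in Theorem 1 cannot be replaced by logarithms.

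*Proof.* Take a chain with positions $0,\dots,2n$. Join consecutive positions, and join each position to the reference bus, by lines of weight $1/8$. Attach $\ell$ leaves to position 0 and to each odd position, by lines of weight $1/(8\ell)$, with $\ell$ even. Thus $N=(n+1)\ell+2n+1$.

The absolute row sums of $B$ are at most $1$. The inequality $x_{\rm leaf}^2\le2x_{\rm parent}^2+2(x_{\rm leaf}-x_{\rm parent})^2$ gives $\|x\|_2^2\le8(2\ell+1)x^\top Bx$. So $\kappa=24\ell$ is admissible.

Give the even chain buses limit $1$. All other buses are weak, with limit $1/R$, where $R=4\kappa N/\varepsilon$. Removing the weak injections changes the final profile $y$ into a profile $\hat y$ with $\|y-\hat y\|_\infty\le\varepsilon/4$.

Fix $\theta\in\{\pm1\}$ and put $w=0$ on the chain. On the leaves of odd positions put $w=\pm1/(8\ell)$. On the leaves of position 0 put $w=(\pm1-\theta)/(8\ell)$. In each group, use each sign equally often.

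Write $x_p$ for the chain values of $\hat y$. The leaves of an odd position $p$ have values $x_p\pm1$, and those of position 0 have values $x_0-\theta\pm1$. For odd $p$, we also have $x_{p-1}+x_{p+1}=3x_p$. Consequently,

$$|x_{2n}-(-1)^n\theta|\le|x_0-\theta|+3\sum_{p\text{ odd}}|x_p| . \tag{14}$$

Let $y^\circ$ have value $(-1)^i\theta$ at position $2i$, zero at odd positions, and $\pm1$ at the leaves. It is feasible and has maximum norm $1$. A correct output therefore has $F(\hat y)\le F(y^\circ)+2\varepsilon$.

For (a), take $\ell=2$. Each absolute value on the right of (14) is at most $2\varepsilon$, so that side is at most $8n\varepsilon=1/2$.

For (b), take $\ell=160n^2$ and $\varepsilon=n/N$. Comparing sums of squares gives

$$(x_0-\theta)^2+\sum_{p\text{ odd}}x_p^2\le\frac{n+1+2\varepsilon N}{\ell}\le\frac{4n}\ell .$$

By Cauchy–Schwarz, the right side of (14) is at most $\sqrt{(1+9n)4n/\ell}\le1/2$.

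In both cases, correct final voltages at position $2n$ for $\theta=1$ and $\theta=-1$ differ by at least $3/4$.

Now assign each leaf the position of its parent. Eliminate the leaves and expand the inverse of the chain matrix in a Neumann series, whose iteration matrix has row sums at most $2/3$. This gives $X_{ij}\le12(2/3)^d$ for buses $d\ge1$ positions apart. Since $|q_j+w_j|\le1$, there is an $r=O(\log(N/\nu))$ such that buses more than $r$ positions away contribute at most $\nu$ to any voltage.

Let the sensor errors cancel these contributions. Information about $\theta$ then advances at most $r+1$ positions per period. Fix randomness for which the output is correct for both values of $\theta$. If $(T+1)(r+1)<2n$, the two final voltages at position $2n$ differ by at most $2\nu\le1/2$, a contradiction. ∎

## V. Conclusions

For static linearized networks with accurate sensors and VAR capability at every bus, the worst-case time to reach a near-optimal setting is $\min\{\sqrt\kappa,\kappa^{1/4}\sqrt\tau\}$, at fixed accuracy and up to logarithmic factors. Slowing every link by a factor $\tau$ costs only $\sqrt\tau$, because voltage feedback takes over more of the spatial scales.

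The result is a complexity law, and the controller has not been tested numerically. Its logarithmic factors are large, and it does not bound voltages while probing. The lower bounds use very unequal VAR limits, so particular networks may be much easier. The optimal exponents of $1/\varepsilon$ remain open, as do extensions to time-varying loads and to the nonlinear ac model.
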